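# The Sharp Convergence Rate of Marginal-Conditioned Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal-conditioned bridge (MCB) sampler for Flow Language Models draws a clean sequence from the model's token marginals and bridges toward it. Azangulov and Zhang proved that its path-space KL error is at most that of DDPM. We determine the size of this error and of the error in the generated text.

Let $L$ be the sequence length, and let $D$ be the smaller of the total correlation and the dual total correlation of the data. With $K$ model evaluations on a fixed, data-independent grid, MCB has total variation error $\widetilde O((1+D)/K)$ for every data distribution. Accuracy $\varepsilon$ therefore costs $\widetilde O((1+D)/\varepsilon)$ evaluations, where the best previous dependence-based guarantee gives $\widetilde O(\mathrm{DTC}/\varepsilon^2)$.

We also prove a lower bound that holds on every grid and with exact marginals. For polynomial vocabularies, $D\ge\log L$ and $D\log L\le K\le L^{1-\gamma}$, the minimax path KL, output KL and output total variation errors of MCB are all $\Theta_\gamma(D\log L/K)$. DDPM has total variation error $\Omega(\min\{1,\sqrt L/K\})$ even when $D=0$.

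## 1 Introduction

A language model that updates all positions at once saves work only if it needs far fewer updates than there are positions. Flow Language Models (FLMs) pursue this goal by adding Gaussian noise to one-hot sequences and learning the posterior marginal of each clean token. The DDPM sampler moves toward the mean of these marginals. The MCB sampler of Azangulov and Zhang [1] moves toward a sample from their product.

The main theorem of [1] states that, with exact marginals,

$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P^{\rm MCB})\le \mathrm{KL}(\mathbb P\,\|\,\mathbb P^{\rm DDPM}),
\tag{1}
$$

where $\mathbb P$ is the path law of the true reverse process. This orders the samplers, but it gives no rate and does not compare the laws of their outputs. Chen and Wang [2] later showed that Gaussian diffusion on one-hot sequences reaches KL error $\varepsilon$ in $\widetilde O(\mathrm{DTC}/\varepsilon)$ evaluations, where $\mathrm{DTC}$ is the dual total correlation. By Pinsker's inequality, their total variation error decays like $K^{-1/2}$.

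How many steps does MCB need? The $K^{-1/2}$ rate treats every discrepancy in the noisy trajectory as a discrepancy in the text. We show that later steps erase most of it, and that the true rate is $K^{-1}$.

The paper proves four results.

1. The path KL error of MCB is governed by $D=\min\{\mathrm{TC},\mathrm{DTC}\}$, where $\mathrm{TC}$ is the total correlation, with a single logarithmic factor (Theorem 1).
2. The output total variation error is $\widetilde O((1+D)/K)$. This is our main result. It needs no assumption on the data and allows learned marginals (Theorem 2).
3. No grid does better, and the logarithm is necessary, even at the level of the output (Theorem 3 and Corollary 4).
4. DDPM needs polynomially many steps in $L$ even for independent tokens. On data with polylogarithmic $D$, the comparison (1) thus becomes an exponential separation in worst-case step count (Proposition 5).

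## 2 Related Work

**Rates governed by token dependence.** Bounds in terms of TC and DTC were developed for masked diffusion in [5, 6]. Dmitriev, Huang and Wei [3] and Wainwright [4] treat other discrete corruptions. They use the information between one token and the remaining tokens at two different noise levels, and [4] obtains $\min\{\mathrm{TC},\mathrm{DTC}\}$ in that setting.

The closest work is Chen and Wang [2], who prove the DTC bound for Gaussian noise by a reverse data-processing inequality and telescoping. Our proof of Theorem 1 follows the strategy of [2, 3, 4], and its DTC half is the result of [2] up to logarithms. The principal new results are Theorems 2 and 3.

**Rates beyond Pinsker's inequality.** Li and Yan [7] proved a total variation rate $\widetilde O(d/K)$ for DDPM in dimension $d$. They also compare the sampler with a process stopped outside a good set. Other samplers achieve high accuracy [9] or about $\sqrt d$ evaluations [10], and Aghapour and Bayraktar [8] replace dimension by entropy. For general one-hot data, these complexity measures can grow polynomially in $L$ while $D$ stays bounded. Our one-step estimate uses the classical idea of controlling the lower tail of a convex function by a transport inequality; see Samson [15].

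**Lower bounds.** Xun and Price [11] use random codebooks of unknown size to prove query lower bounds. Wang and Zhang [10] give the codebooks small mass, let their sizes double, and cap the contribution of each word. Theorem 3 uses these same devices. Their bounds apply to arbitrary algorithms and rely on an allowance for score error. Ours applies to MCB with exact marginals and identifies the joint dependence on $D$, $K$ and $L$. Proposition 5 is a decoded, discrete counterpart of the Gaussian DDPM lower bound in [12].

## 3 Background

### 3.1 Flow Language Models in signal-to-noise time

Let $X=(X_1,\dots,X_L)\sim\nu$ take values in $\mathcal X=\{e_1,\dots,e_V\}^L$, with $V\ge2$. In [1], $X$ is corrupted by an Ornstein–Uhlenbeck process. At noise level $u$, put $t=(e^{2u}-1)^{-1}$ and multiply the state by $te^u$. By time inversion of Brownian motion, the reverse process becomes

$$
Y_t=tX+B_t,\qquad t\ge0,\qquad Y_\infty:=X,
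$$

where $B$ is an independent Brownian motion in $\mathbb R^{LV}$. We start at $t=0$, which is pure noise, so there is no initialization error.

The posterior of $X$ given $Y_t=y$ is

$$
\nu_y(x)\propto\nu(x)e^{\langle x,y\rangle}.
$$

Write $q_\ell(y)$ for its $\ell$-th token marginal.

### 3.2 Bridge samplers

A grid with $N$ steps is a sequence $0=t_0<\dots<t_N=\infty$. Put $h_k=t_{k+1}-t_k$. At step $k$, one model evaluation returns estimates $p_{k,\ell}(y)$ of all the $q_\ell(y)$. The marginals are *exact* if $p_{k,\ell}=q_\ell$.

In these coordinates, the Ornstein–Uhlenbeck bridge toward an endpoint $x^{(k)}$ is a Brownian motion with drift $x^{(k)}$. A bridge sampler starts at $\hat Y_0=0$ and sets

$$
\hat Y_{t_{k+1}}=\hat Y_{t_k}+h_kx^{(k)}+\sqrt{h_k}\,G_k\quad(k<N-1),\qquad \hat Y_\infty=x^{(N-1)},
\tag{2}
$$

with independent standard Gaussians $G_k$.

- MCB draws $x^{(k)}\sim\bigotimes_\ell p_{k,\ell}(\hat Y_{t_k})$. We denote its output law by $\hat\nu$.
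- DDPM takes $x^{(k)}$ to be the mean of that product, and decodes each block of $\hat Y_\infty$ by its largest entry.

Given their grid values, the true process and MCB have the same conditional path law. Their path KL therefore equals the KL between the laws of their grid values.

We measure model error by a weighted excess cross-entropy under the true process:

$$
\mathcal E=\sum_{k<N}(1-e^{-h_k})\sum_\ell\mathbb E\,\mathrm{KL}\big(q_\ell(Y_{t_k})\,\|\,p_{k,\ell}(Y_{t_k})\big).
$$

### 3.3 Measures of dependence

Define

$$
\mathrm{TC}(\nu)=\sum_\ell H(X_\ell)-H(X),\qquad
\mathrm{DTC}(\nu)=H(X)-\sum_\ell H(X_\ell\mid X_{-\ell}),
$$

and let $D=D(\nu)$ be their minimum.

If the tokens are independent given a variable $\Theta$, then $\sum_\ell H(X_\ell\mid X_{-\ell})\ge H(X\mid\Theta)$. Hence (see [16])

$$
\mathrm{DTC}(\nu)\le H(\Theta).
\tag{3}
$$

A mixture of $M$ product laws thus has $D\le\log M$. The uniform law on a binary linear code of codimension $r$ has $D\le\mathrm{TC}\le r\log2$. Both can have entropy of order $L$.

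Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 4 Main Results

### 4.1 A data-independent grid

Given a budget of $K$ evaluations, put $\Lambda=\log(LVK^2)$ and assume $K\ge12\Lambda$. Define coarse times by

$$
s_0=e^{-\Lambda},\qquad s_{j+1}=s_j+w_j,\qquad w_j=\tfrac12\min\{1,s_j\}.
$$

Let $J$ be the first index with $s_J\ge4\Lambda$. Then $J\le11\Lambda$. For each $j<J$, split $[s_j,s_{j+1}]$ into

$$
n=\lfloor (K-2)/J\rfloor\ge K/(24\Lambda)
$$

equal *inner steps*. Add the two *end steps* $[0,s_0]$ and $[s_J,\infty]$. The resulting grid $\mathcal G_K$ has at most $K$ steps and does not depend on $\nu$ or $D$. Appendix A gives the sampler in full.

### 4.2 Theoretical Analysis

We first bound the left side of (1), then the error in the output, and then turn to lower bounds.

**Theorem 1 (Path-space KL).** *For every $\nu$, MCB on $\mathcal G_K$ satisfies*

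$$
\mathrm{KL}(\nu\|\hat\nu)\le\mathrm{KL}(\mathbb P\|\mathbb P^{\rm MCB})\le \frac{C\Lambda D}{K}+\frac2{K^2}+\mathcal E .
$$

*Proof.* See Appendix B.2.

**Theorem 2 (First-order convergence in total variation).** *For every $\nu$, MCB on $\mathcal G_K$ satisfies*

$$
\mathrm{TV}(\nu,\hat\nu)\le C\,\frac{1+\Lambda\big(D+\sqrt{\Lambda D}\big)}{K}+\sqrt{\mathcal E}.
$$

*Proof.* See Appendix B.3.

**Theorem 3 (A lower bound for every grid).** *Let $\log^2L\le K\le cL$ and $D_0\ge1$. For every grid with at most $K$ steps, there is a law $\nu$ with $\mathrm{DTC}(\nu)\le D_0$ for which MCB with exact marginals satisfies*

$$
\min\{\mathrm{TV}(\nu,\hat\nu),\ \mathrm{KL}(\nu\|\hat\nu)\}\ge c\min\Big\{1,\frac{D_0\log(L/K)}{K}\Big\}.
$$

*Proof.* See Appendix B.4.

**Corollary 4 (The minimax rate of MCB).** *Fix $\gamma\in(0,1)$ and let $L$ be sufficiently large. Suppose that*

$$
V\le L^{1/\gamma},\qquad D_0\ge\log L,\qquad D_0\log L\le K\le L^{1-\gamma}.
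$$

*Let $\mathrm{Err}$ be the path KL, output KL or output total variation error of MCB with exact marginals. Then*

$$
\inf_{\text{grids with }\le K\text{ steps}}\ \ \sup_{\nu:\,D(\nu)\le D_0}\mathrm{Err}=\Theta_\gamma\Big(\frac{D_0\log L}{K}\Big).
$$

*Proof.* Here $\Lambda\le(3+1/\gamma)\log L\le(3+1/\gamma)D_0$ and $\log(L/K)\ge\gamma\log L$. Since $\log^2L\le K\le L^{1-\gamma}$, Theorems 1–3 all apply for large $L$. ∎

**Proposition 5 (DDPM pays for sequence length).** *There is a product law $\nu$ such that, on every grid with at most $K$ steps, DDPM with exact marginals has output total variation error at least $c\min\{1,\sqrt L/K\}$. Its path KL error on $t\in[0,1]$ alone is at least $cL/K$.*

*Proof.* See Appendix B.5.

The proof of Theorem 2 rests on two properties of the log-likelihood ratio $\psi$ between a true step and an MCB step. First, the two steps have the same mean, so $\psi$ has almost no linear part. The noise in the following $n$ steps then damps it by a factor of about $1/n$. We prove this damping under a product measure. Second, $\psi$ is convex up to a fixed quadratic. This lets us transfer its lower tail from the product measure to the true posterior. The cost is the total correlation of one coarse step, and these costs sum to $O(D)$.

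## 5 Conclusion and Limitations

The number of steps MCB needs is set by the dependence among tokens. In the range of Corollary 4, it is $\Theta_\gamma(D\log L/\varepsilon)$ whether the error $\varepsilon$ is measured in KL or in total variation. The advantage over DDPM found in [1] persists in the generated text and can be exponential in the number of steps.

**Limitations.** Theorem 3 concerns MCB on a prescribed grid, and does not rule out faster algorithms using the same model. We claim matching bounds only in the range of Corollary 4. Lemma 6 below uses the one-hot embedding. The constants are not optimized, and we report no experiments.

## References

[1] I. Azangulov and L. Zhang. Sampling from flow language models via marginal-conditioned bridges. arXiv:2605.13681, 2026.

[2] S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

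[3] D. Dmitriev, Z. Huang and Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026.

[4] M. J. Wainwright. The information geometry of product-reference discrete diffusion. arXiv:2608.28949, 2026.

[5] S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.

[6] H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint, 2025.

[7] G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.

[8] A. Aghapour and E. Bayraktar. When diffusion model can ignore dimension: an entropy-based theory. arXiv:2605.07969, 2026.

[9] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

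[10] S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

[11] Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[12] Y. Jiao, Y. Zhou and G. Li. Optimal convergence analysis of DDPM for general distributions. Preprint, 2025.

[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[15] P.-M. Samson. Concentration inequalities for convex functions on product spaces. In *Stochastic Inequalities and Applications*, 2003.

[16] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

## Appendix A. Pseudo-Code

1. Build $\mathcal G_K=(t_0,\dots,t_N)$ and set $y=0$.
2. For $k=0,\dots,N-1$:
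   - Evaluate the model at $(t_k,y)$.
   - Draw $x_\ell\sim p_{k,\ell}(y)$ independently over $\ell$.
   - If $k<N-1$, replace $y$ by a draw from $\mathcal N(y+h_kx,h_kI)$.
3. Return $x$.

## Appendix B. Proofs

### B.1 Preliminaries

We use three standard facts.

**(F1) I-MMSE identity [13].** For a finitely supported random vector $X$,

$$
I(X;hX+B_h)=\tfrac12\int_0^h\mathbb E\big|X-\mathbb E[X\mid rX+B_r]\big|^2dr.
$$

For $h=\infty$, the right side equals $H(X)$.

**(F2) Poincaré and Talagrand inequalities [14].** If $Q$ has density $e^{-U}$ with $\nabla^2U\succeq\lambda I$ and $\lambda>0$, then

$$
\mathrm{Var}_Qf\le\lambda^{-1}\mathbb E_Q|\nabla f|^2,\qquad W_2^2(P,Q)\le2\lambda^{-1}\mathrm{KL}(P\|Q).
$$

**(F3) KL dominates squared Hellinger distance.** For every event $A$,

$$
\big(\sqrt{P'(A)}-\sqrt{P(A)}\big)^2\le\mathrm{KL}(P\|P').
$$

In particular, $P'(A)\le2P(A)+2\,\mathrm{KL}(P\|P')$.

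For a law $\pi$ on tokens or sequences, let $\pi^h$ be the law of $hX+B_h$ with $X\sim\pi$. Put $\pi^\infty=\pi$.

**Lemma 6 (Two filters for one token).** *Let $p,q$ be laws on $\{e_1,\dots,e_V\}$, and let $Z_r=rX+B_r$ with $X\sim q$. Define probability vectors $q_r(v)\propto q(v)e^{Z_{r,v}}$ and $p_r(v)\propto p(v)e^{Z_{r,v}}$. Then $g(r)=\frac12\mathbb E|q_r-p_r|^2$ satisfies $-g\le g'\le9g$. Moreover,*

$$
\mathrm{KL}(q^h\|p^h)\le(1-e^{-h})\,\mathrm{KL}(q\|p).
\tag{4}
$$

*Proof.* Let $\Sigma(p)=\mathrm{diag}(p)-pp^\top$. The absolute entries of row $v$ sum to $2p_v(1-p_v)$, so

$$
0\preceq\Sigma(p)\preceq\tfrac12I.
\tag{5}
$$

The innovation $dW=dZ-q_r\,dr$ is a Brownian motion. Itô's formula gives $dp_r=\Sigma(p_r)(dZ-p_r\,dr)$, and likewise for $q_r$. For $\delta=q_r-p_r$, it follows that

$$
d\delta=\big(\Sigma(q_r)-\Sigma(p_r)\big)dW-\Sigma(p_r)\delta\,dr,
$$

$$
\frac d{dr}\mathbb E|\delta|^2=\mathbb E\|\Sigma(q_r)-\Sigma(p_r)\|_F^2-2\,\mathbb E\,\delta^\top\Sigma(p_r)\delta .
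$$

The matrix $\Sigma(q_r)-\Sigma(p_r)=\mathrm{diag}(\delta)-\delta q_r^\top-p_r\delta^\top$ has Frobenius norm at most $3|\delta|$. With (5), this proves $-g\le g'\le9g$.

By Girsanov's theorem for bounded drifts, $\int_0^hg$ is the KL between the laws of $Z_{[0,h]}$ under the priors $q$ and $p$. Data processing gives $\mathrm{KL}(q^h\|p^h)\le\int_0^hg$ and $\int_0^\infty g\le\mathrm{KL}(q\|p)$. Since $g(r+h)\ge e^{-h}g(r)$, we have $\int_h^\infty g\ge e^{-h}\int_0^\infty g$. This proves (4). ∎

Let $\mathsf T_h(\pi)=\mathrm{KL}(\pi^h\|\bigotimes_\ell\pi_\ell^h)$, where the $\pi_\ell$ are the token marginals. Define

$$
\mathcal T(s,t)=\mathbb E\,\mathsf T_{t-s}(\nu_{Y_s}),
$$

$$
\Phi(r,s)=\tfrac12\sum_\ell\mathbb E\big|X_\ell-\mathbb E[X_\ell\mid Y_{r,\ell},Y_{s,-\ell}]\big|^2,\qquad
\Gamma_{s,s'}(r)=\Phi(r,s)-\Phi(r,s').
$$

The latest observation of a block is sufficient for its earlier observations. Orthogonal projection therefore gives, for $s\le s'$,

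$$
\Gamma_{s,s'}(r)=\tfrac12\sum_\ell\mathbb E\big|\mathbb E[X_\ell\mid Y_{r,\ell},Y_{s',-\ell}]-\mathbb E[X_\ell\mid Y_{r,\ell},Y_{s,-\ell}]\big|^2\ge0.
\tag{6}
$$

In the $\ell$-th term, condition on $(Y_{s,-\ell},Y_{s',-\ell})$. Apply Lemma 6 with $q=\mathcal L(X_\ell\mid Y_{s',-\ell})$ and $p=\mathcal L(X_\ell\mid Y_{s,-\ell})$. This yields

$$
e^{-x}\,\Gamma_{s,s'}(r)\le\Gamma_{s,s'}(r+x)\le e^{9x}\,\Gamma_{s,s'}(r)\qquad(x\ge0).
\tag{7}
$$

The channel acts independently on the blocks. So for $Z=hX+B_h$ with $X\sim\pi$, we have $\mathsf T_h(\pi)=\sum_\ell I(X_\ell;Z_\ell)-I(X;Z)$. Applying (F1) conditionally to these terms, and to the terms defining DTC, gives

$$
\mathcal T(s,t)=\int_s^t\Gamma_{s,r}(r)\,dr,\qquad
\mathrm{TC}=\int_0^\infty\Gamma_{0,r}(r)\,dr,\qquad
\mathrm{DTC}=\int_0^\infty\Gamma_{r,\infty}(r)\,dr.
\tag{8}
$$

**Lemma 7 (Summing over intervals).** *Let the intervals $[r_i,r_i']\subset(0,\infty)$ have disjoint interiors. Suppose $r_i'-r_i\le\eta\min\{1,r_i\}$ with $\eta\le1$. Let $g_i$ be the maximum of $\Gamma_{r_i,r_i'}$ on $[r_i,r_i']$. Then*

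$$
\sum_i\mathcal T(r_i,r_i')\le\sum_i(r_i'-r_i)g_i\le C\eta D.
$$

*Proof.* Write $\Gamma_i=\Gamma_{r_i,r_i'}$. For fixed $r$, the quantity $\Gamma_{s,s'}(r)$ is nonnegative and additive in the interval $[s,s']$. So (8) gives the first inequality, and also

$$
\mathrm{TC}\ge\sum_i\int_{r_i'}^\infty\Gamma_i,\qquad \mathrm{DTC}\ge\sum_i\int_0^{r_i}\Gamma_i .
$$

By (7), $\Gamma_i(r)\ge e^{-18}g_i$ for every $r\ge0$ within distance $1$ of $[r_i,r_i']$. Both sums are therefore at least $e^{-18}\sum_i\min\{1,r_i\}g_i$. ∎

### B.2 Proof of Theorem 1

From state $y$, the true increment at step $k$ has law $\nu_y^{h_k}$, and the MCB increment has law $\bigotimes_\ell p_{k,\ell}(y)^{h_k}$. For the last step, read "endpoint" for "increment". Their KL is

$$
\mathsf T_{h_k}(\nu_y)+\sum_\ell\mathrm{KL}\big(q_\ell(y)^{h_k}\,\|\,p_{k,\ell}(y)^{h_k}\big).
$$

By the chain rule and (4), the path KL is at most $\sum_k\mathcal T(t_k,t_{k+1})+\mathcal E$. Lemma 7 with $\eta=1/n$ bounds the contribution of the inner steps by $CD/n$.

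For the first step, $\Phi\le L/2$ gives $\mathcal T(0,s_0)\le Ls_0/2\le K^{-2}$.

For the last step, put $T=s_J$. Then $\mathcal T(T,\infty)\le\sum_\ell H(X_\ell\mid Y_T)$. Let $v_*$ be the true token at position $\ell$. Bounding entropy by cross-entropy, and using $\log(1+x)\le\sqrt x$, gives

$$
H(X_\ell\mid Y_T)\le\mathbb E\log\Big(1+\sum_{v\ne v_*}e^{Y_{T,\ell,v}-Y_{T,\ell,v_*}}\Big)
\le\mathbb E\sum_{v\ne v_*}e^{(Y_{T,\ell,v}-Y_{T,\ell,v_*})/2}\le Ve^{-T/4}.
$$

The last inequality holds because each difference has law $\mathcal N(-T,2T)$. Hence $\mathcal T(T,\infty)\le LVe^{-\Lambda}=K^{-2}$.

The bound on $\mathrm{KL}(\nu\|\hat\nu)$ follows by data processing. ∎

### B.3 Proof of Theorem 2

We first study one MCB step followed by exact sampling. Fix a law $\pi$ on $\mathcal X$, and put

$$
P_r=\pi^r,\qquad Q_r=\bigotimes_\ell\pi_\ell^r,\qquad \pi_z(x)\propto\pi(x)e^{\langle x,z\rangle}.
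$$

A true step of length $h$ preserves the target: $\int\pi_z\,P_h(dz)=\pi$. An MCB step replaces it by $\tilde\pi=\int\pi_z\,Q_h(dz)$. The log-likelihood ratio of the two steps is

$$
\psi(z)=\log\frac{dP_h}{dQ_h}(z)=\log\mathbb E_\pi e^{\langle X,z\rangle}-\sum_\ell\log\mathbb E_\pi e^{\langle X_\ell,z_\ell\rangle}.
$$

With $Z_r=rX+B_r$ and $X\sim\pi$, its gradient has blocks

$$
\nabla_\ell\psi(Z_h)=\mathbb E[X_\ell\mid Z_h]-\mathbb E[X_\ell\mid Z_{h,\ell}].
\tag{9}
$$

Thus $\psi$ is Lipschitz and $\mathbb E_{P_h}\nabla\psi=0$. By (5), $\psi(z)+|z|^2/4$ is convex.

**Lemma 8 (Effect of one step on the output).** *Let $0<2h\le\Delta\le1$, and put*

$$
\alpha=h/\Delta,\qquad a=\mathsf T_h(\pi),\qquad b=h\,\mathbb E_{P_h}|\nabla\psi|^2,\qquad\tau=\mathsf T_\Delta(\pi).
$$

*If $\alpha\tau\le1$, then*

$$
\mathrm{TV}(\pi,\tilde\pi)\le C\big(a+b+\alpha\sqrt a+\alpha^2\tau\big).
$$

*Proof.* **Step 1: truncation.** Let $\varphi=\max\{\psi,-1\}$. Then $\varphi+|z|^2/4$ is a maximum of convex functions, hence convex. Also $\nabla\varphi=\mathbf 1_{\psi>-1}\nabla\psi$ almost everywhere.

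Put $f(x)=xe^x-e^x+1$, so that $\mathbb E_{Q_h}f(\psi)=a$. With $\bar x=\max\{x,-1\}$, consider the functions

$$
e^x|e^{-x}-1+\bar x|,\qquad|e^x-1-\bar x|,\qquad\bar x^2,\qquad e^x(e^{-x}\mathbf 1_{x>-1}-1)^2 .
$$

Each is locally bounded, $O(x^2)$ near $0$, bounded at $-\infty$, and $O(xe^x)$ at $+\infty$. The function $f$ is positive away from $0$, and is asymptotic to $x^2/2$, $1$ and $xe^x$ in these three limits. So each of the four is at most $Cf$. Integrating against $Q_h$, and using $\mathbb E_{Q_h}e^\psi=1$, gives

$$
\mathbb E_{P_h}|e^{-\psi}-1+\varphi|+|\mathbb E_{Q_h}\varphi|+\mathbb E_{Q_h}\varphi^2+\mathbb E_{P_h}(e^{-\psi}\mathbf 1_{\psi>-1}-1)^2\le Ca.
\tag{10}
$$

**Step 2: reduction to a lower tail.** By the Brownian bridge formula,

$$
Z_h=\alpha Z_\Delta+\sigma G,\qquad\sigma^2=h(1-\alpha)\ge h/2,
$$

where $G$ is a standard Gaussian independent of $(X,Z_\Delta)$. This channel maps $P_\Delta$ to $P_h$, and it also maps $Q_\Delta$ to $Q_h$. Define the smooth function

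$$
F(z)=\mathbb E\,\varphi(\alpha z+\sigma G).
$$

Then $F(z)+\alpha^2|z|^2/4$ is convex.

Bayes' rule gives $\tilde\pi(x)=\pi(x)\,\mathbb E[e^{-\psi(Z_h)}\mid X=x]$. Write $x_\pm=\max\{\pm x,0\}$. By (10) and Jensen's inequality,

$$
\begin{aligned}
\mathrm{TV}(\pi,\tilde\pi)&=\mathbb E\big(\mathbb E[e^{-\psi(Z_h)}-1\mid X]\big)_+\\
&\le Ca+\mathbb E\big(\mathbb E[F(Z_\Delta)\mid X]\big)_-\le Ca+\mathbb E_{P_\Delta}F_- .
\end{aligned}
\tag{11}
$$

**Step 3: damping under the product measure.** By (5), the negative log-density of $Q_\Delta$ has Hessian at least $(1/\Delta-1/2)I\succeq I/(2\Delta)$. So (F2) applies with $\lambda=1/(2\Delta)$.

Since $\mathbb E_{P_h}\nabla\psi=0$,

$$
\mathbb E_{Q_\Delta}\nabla F=\alpha\,\mathbb E_{Q_h}\nabla\varphi=\alpha\,\mathbb E_{P_h}\big[(e^{-\psi}\mathbf 1_{\psi>-1}-1)\nabla\psi\big].
$$

Cauchy–Schwarz and (10) give

$$
|\mathbb E_{Q_\Delta}\nabla F|^2\le C\alpha^2ab/h=C\alpha ab/\Delta .
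$$

Gaussian integration by parts gives

$$
\nabla^2F(z)=\frac{\alpha^2}{\sigma^2}\,\mathbb E\big[\varphi(\alpha z+\sigma G)(GG^\top-I)\big].
$$

The variables $(G_i^2-1)/\sqrt2$ and $G_iG_j$ for $i<j$ are orthonormal. Bessel's inequality and (10) therefore give

$$
\mathbb E_{Q_\Delta}\|\nabla^2F\|_F^2\le\frac{2\alpha^4}{\sigma^4}\,\mathbb E_{Q_h}\varphi^2\le\frac{C\alpha^2a}{\Delta^2}.
$$

Put $\varrho=\sqrt{\alpha ab}+\alpha\sqrt a$. Apply the Poincaré inequality to each partial derivative of $F$, and then to $F$ itself. Since $|\mathbb E_{Q_\Delta}F|=|\mathbb E_{Q_h}\varphi|\le Ca$, we obtain

$$
\Delta\,\mathbb E_{Q_\Delta}|\nabla F|^2\le C\varrho^2,\qquad\mathbb E_{Q_\Delta}|F|\le C(a+\varrho).
\tag{12}
$$

**Step 4: transport.** By (F2), we can couple $Z\sim P_\Delta$ and $Z'\sim Q_\Delta$ so that $\mathbb E|Z-Z'|^2\le4\Delta\tau$. The convexity in Step 2 gives

$$
F(Z)\ge F(Z')-|\nabla F(Z')|\,|Z-Z'|-\tfrac14\alpha^2|Z-Z'|^2 .
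$$

The gradient is evaluated only at $Z'$, where (12) applies. Hence

$$
\mathbb E_{P_\Delta}F_-\le C\big(a+\varrho(1+\sqrt\tau)+\alpha^2\tau\big).
$$

Since $\alpha\le1$ and $\alpha\tau\le1$,

$$
\varrho(1+\sqrt\tau)\le2\sqrt{ab}+\alpha\sqrt a+\tfrac12(a+\alpha^2\tau).
$$

Substituting into (11) proves the lemma. ∎

We now sum over the steps. Let $\hat{\mathbb P}$ be the law of MCB with exact marginals. Theorem 1 gives

$$
\epsilon_0:=\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le CD/n+2K^{-2}.
$$

For step $k$, take $\pi=\nu_{Y_{t_k}}$ and $h=h_k$, and put $d_k=\mathrm{TV}(\pi,\tilde\pi)$. At the last step, $\tilde\pi$ means $\bigotimes_\ell\pi_\ell$. Expectations without a hat are under $\mathbb P$.

**Budgets.** For an inner step in $[s_j,s_{j+1}]$, put $s_j'=s_j+2w_j$ and $\Delta_k=s_j'-t_k$. Then $2h_k\le\Delta_k\le1$ and $\alpha_k:=h_k/\Delta_k\le1/n$. Define $a_k,b_k,\tau_k$ as in Lemma 8.

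We have $\mathbb Ea_k=\mathcal T(t_k,t_{k+1})$. By (6) and (9), $\mathbb Eb_k=2h_k\Gamma_{t_k,t_{k+1}}(t_{k+1})$. Lemma 7 gives

$$
\sum_{\rm inner}\mathbb E(a_k+b_k)\le CD/n.
\tag{13}
$$

For any prior, (8) and $\Gamma_{h,r}\le\Gamma_{0,r}$ imply $\mathcal T(h,\Delta)\le\mathcal T(0,\Delta)$. Applying this with prior $\nu_{Y_{t_k}}$ shows that, within each coarse interval, $(\tau_k)$ is a nonnegative $\mathbb P$-supermartingale. Its initial mean is $\mathcal T(s_j,s_j')$.

Because $s_j'\le s_{j+2}$, Lemma 7 with $\eta=1$ applies separately to even and odd $j$. Thus $\sum_j\mathcal T(s_j,s_j')\le CD$. Using also the maximal inequality for nonnegative supermartingales, we get

$$
\sum_{\rm inner}\mathbb E\tau_k\le CnD,\qquad\mathbb P\big(\max_k\tau_k>n\big)\le CD/n.
\tag{14}
$$

**Stopping.** For $k<N$, let $\rho_k$ be the density of $\hat{\mathbb P}$ with respect to $\mathbb P$ on the grid values up to $t_k$. It exists because all finite steps have positive densities. Let $\zeta$ be the first $k<N$ at which either $\rho_k>2$, or step $k$ is inner and $\tau_k>n$. Set $\zeta=N$ if there is no such $k$.

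Let $A_0=\{\max_k\rho_k>2\}$. Decomposing over the first crossing gives $\hat{\mathbb P}(A_0)\ge2\mathbb P(A_0)$. So (F3) gives $\hat{\mathbb P}(A_0)\le(1-2^{-1/2})^{-2}\epsilon_0$. Applying (F3) to the event in (14) as well yields

$$
\hat{\mathbb P}(\zeta<N)\le C(D/n+K^{-2}).
\tag{15}
$$

**Telescoping.** Fix $A\subset\mathcal X$. Put $u_k=\nu_{Y_{t_k}}(A)$ for $k<N$, and $u_N=\mathbf 1_A(Y_\infty)$. Then $u_0=\nu(A)$. Under $\hat{\mathbb P}$, the conditional mean of $u_{k+1}-u_k$ given the past is $\tilde\pi(A)-\pi(A)\le d_k$. On $\{\zeta>k\}$ we have $\rho_k\le2$. Therefore

$$
\begin{aligned}
\hat{\mathbb P}(Y_\infty\in A)-\nu(A)&\le\hat{\mathbb P}(\zeta<N)+\hat{\mathbb E}[u_\zeta-u_0]\\
&\le\hat{\mathbb P}(\zeta<N)+2\sum_k\mathbb E[\mathbf 1_{\zeta>k}\,d_k].
\end{aligned}
$$

For each end step, data processing, Pinsker's inequality and the estimates in B.2 give $\mathbb Ed_k\le1/K$.

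For an inner step, $\alpha_k\tau_k\le1$ on $\{\zeta>k\}$, so Lemma 8 applies. There are $nJ$ inner steps. By (13), (14) and Cauchy–Schwarz, their sum is at most

$$
C\Big(\frac Dn+\frac1n\sqrt{nJ\cdot\frac Dn}+\frac{nD}{n^2}\Big)\le C\,\frac{D+\sqrt{JD}}n .
$$

Since $J\le11\Lambda$ and $n\ge K/(24\Lambda)$, this proves the theorem for exact marginals.

**Learned marginals.** Let $\tilde{\mathbb P}$ use the learned marginals at steps $k<\zeta$, and exact marginals afterwards. Here $\zeta$ is the same function of the path as above. The chain rule, (4), and $\rho_k\le2$ on $\{\zeta>k\}$ give $\mathrm{KL}(\hat{\mathbb P}\|\tilde{\mathbb P})\le2\mathcal E$.

The laws $\tilde{\mathbb P}$ and $\mathbb P^{\rm MCB}$ agree on $\{\zeta=N\}$. For any event $A$, Pinsker's inequality therefore gives

$$
\mathbb P^{\rm MCB}(A)\ge\tilde{\mathbb P}(A,\ \zeta=N)\ge\hat{\mathbb P}(A)-\hat{\mathbb P}(\zeta<N)-\sqrt{\mathcal E}.
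$$

Together with (15), this completes the proof. ∎

### B.4 Proof of Theorem 3

Both lower bounds use only two symbols, which we identify with $\pm1$. Replace each block of the state by half the difference of its two relevant entries, and halve all times. Then $Y_t=tX+B_t$ has one real coordinate per position. The posterior formula and the update (2) keep their form. The factor in (4) becomes $1-e^{-2h}\le\min\{1,2h\}$.

**Step 1: a sparsely covered window.** Let $\theta\le1/2$ be a small absolute constant, fixed in Step 5. The constant in the hypothesis $K\le cL$ is chosen small in terms of $\theta$. Put

$$
n_0=\Big\lfloor\tfrac12\log_{128}(L/K)\Big\rfloor\ge1,\qquad R=\Big\lceil\frac K{\theta^2n_0}\Big\rceil\ge\theta^{-2}\log L .
$$

Consider the windows $(128^{-i-1},128^{-i}]$ for $0\le i\le n_0$. If one contains no grid point, choose it. Otherwise, choose one with $i\ge1$ containing at most $K/n_0$ grid points. In the latter case window $i-1$ contains a grid point, so every step starting in window $i$ ends by time $128^{-i+1}$.

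Set $d=32R\cdot128^i$. Then $d\le64\theta^{-2}\sqrt{KL}\le L$, and the chosen window is

$$
\mathcal W=\Big(\frac R{4d},\frac{32R}d\Big]\subset(0,1].
$$

In either case,

$$
\#\{k:t_k\in\mathcal W\}\le\theta^2R,\qquad\sum_{t_k\in\mathcal W}h_k\le CR/d.
\tag{16}
$$

**Step 2: the target.** Use $d$ positions and make the others constant. Let $U$ be uniform on $\{\pm1\}^d$. Draw $j$ uniformly from $\{R+1,\dots,2R\}$, and put $M=2^j$. Draw independent words $x^1,\dots,x^M\sim U$, and let $\mathcal C$ be the set of these words. Define

$$
\nu=(1-\delta)U+\frac\delta M\sum_{i=1}^M\mathrm{Dirac}(x^i),\qquad\delta=\min\Big\{\theta,\frac{D_0}{5R}\Big\}\ge\frac1{5R}.
$$

By (3), $\mathrm{DTC}(\nu)\le(1+2\delta R)\log2\le D_0$. Also $\nu(\mathcal C)\ge\delta$. We will find a realization with $\hat\nu(\mathcal C)\le\delta/4$.

**Step 3: comparison with independent signs.** Let $\mathbb P^0$ be the true process for $U$. It does not depend on the words. Let $\kappa_k(y)$ be the KL divergence of its $k$-th transition from state $y$ with respect to the MCB transition for $\nu$.

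Let $\tilde{\mathbb P}$ take the MCB transition when $\kappa_k\le1$, and the $\mathbb P^0$ transition otherwise. It agrees with MCB outside the event $E=\{\max_k\kappa_k>1\}$. Both laws thus give the same mass to $\{Y_\infty\in\mathcal C\}\cup E$. By (F3), a union bound and the chain rule,

$$
\hat\nu(\mathcal C)\le2U(\mathcal C)+2\sum_k\mathbb E^0\min\{1,\kappa_k\}.
\tag{17}
$$

Fix $y$ and put $m_\ell=\tanh y_\ell$. The posterior $U_y$ is the product law with means $m_\ell$. Define

$$
W(x)=\frac{U_y(x)}{U(x)}=\prod_\ell(1+m_\ell x_\ell),\qquad\omega(x)=\frac{\delta W(x)}M,\qquad\xi_\ell(x)=\frac{x_\ell-m_\ell}{\sqrt{1-m_\ell^2}} .
$$

The $\xi_\ell$ are centered and orthonormal under $U_y$. Put

$$
\Omega=\sum_i\omega(x^i),\qquad S=\sum_i\omega(x^i)\xi(x^i).
$$

Then

$$
\nu_y=\frac{(1-\delta)U_y+\sum_i\omega(x^i)\,\mathrm{Dirac}(x^i)}{1-\delta+\Omega}\ge\lambda U_y,\qquad\lambda=\frac{1-\delta}{1-\delta+\Omega}.
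$$

Hence $\mathrm{KL}(U_{y,\ell}\|\nu_{y,\ell})\le\log(1/\lambda)\le2\Omega$. The same divergence is also at most

$$
\chi^2(U_{y,\ell}\|\nu_{y,\ell})\le\lambda^{-1}\chi^2(\nu_{y,\ell}\|U_{y,\ell})=\frac{S_\ell^2}{\lambda(1-\delta+\Omega)^2}\le4S_\ell^2 .
$$

Both transitions are products over positions, so (4) gives

$$
\kappa_k\le2d\,\Omega,\qquad\kappa_k\le4\min\{1,2h_k\}\,|S|^2 .
\tag{18}
$$

**Step 4: three ranges of time.** We now average over $j$, the words, and $Y_t$ under $\mathbb P^0$, where $t=t_k$. The $m_\ell$ are independent and satisfy

$$
\frac t{1+t}\le\mathbb Em_\ell^2\le t .
$$

The lower bound compares the posterior mean with the linear estimator $Y_{t,\ell}/(1+t)$. The upper bound holds because $m_\ell$ is a martingale from $0$ with diffusion coefficient $1-m_\ell^2\le1$.

*Before the window.* Given $y$ and $j$, the terms of $S$ are independent and centered. A direct computation gives

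$$
\mathbb E_U(1+m_\ell x_\ell)^2=1+m_\ell^2,\qquad\mathbb E_U[(1+m_\ell x_\ell)^2\xi_\ell^2]=1-m_\ell^2 .
$$

So $\mathbb E|S|^2\le\delta^22^{-R}d(1+t)^d$. Since $td\le R/4$, (18) gives $\mathbb E\kappa_k\le Le^{-R/3}$.

*After the window.* Here $\mathbb Em_\ell^2\ge16R/d$. Also $\mathbb E_U\sqrt{1+m_\ell x_\ell}\le1-m_\ell^2/8$. Subadditivity of the square root gives

$$
\mathbb E\sqrt\Omega\le2^R(1-2R/d)^d\le e^{-R}.
$$

Hence $\mathbb E\min\{1,\kappa_k\}\le\sqrt{2d}\,e^{-R}\le Le^{-R/3}$.

*Inside the window.* Fix $y$. For each $x$, the value $\omega(x)$ halves when $j$ increases by one. Summing geometric series gives

$$
\mathbb E_j[\omega^{-1}\mathbf 1_{\omega>\theta}]\le\frac2{\theta R},\qquad\mathbb E_j[\omega\mathbf 1_{\omega\le\theta}]\le\frac{2\theta}R .
$$

The probability that some word has $\omega>\theta$ is therefore at most

$$
\mathbb E_j[M\,U(\omega>\theta)]=\delta\,\mathbb E_j\mathbb E_{U_y}[\omega^{-1}\mathbf 1_{\omega>\theta}]\le\frac{2\delta}{\theta R}.
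$$

If no word has $\omega>\theta$, then $S$ equals the sum $S'$ restricted to words with $\omega\le\theta$.

Given $j$, the mean of $S'$ is $\delta\,\mathbb E_{U_y}[\xi\mathbf 1_{\omega\le\theta}]$. Its norm is at most $\delta$ by Bessel's inequality. The trace of the covariance of $S'$ is at most

$$
M\,\mathbb E_U[\omega^2|\xi|^2\mathbf 1_{\omega\le\theta}]=\delta\,\mathbb E_{U_y}[\omega|\xi|^2\mathbf 1_{\omega\le\theta}].
$$

Averaging over $j$ gives $\mathbb E|S'|^2\le\delta^2+2\delta\theta d/R$. By (18),

$$
\mathbb E\min\{1,\kappa_k\}\le\frac{2\delta}{\theta R}+8h_k\Big(\delta^2+\frac{2\delta\theta d}R\Big).
$$

By (16), $\delta\le\theta$ and $R\le d$, the sum over the window is at most $C\theta\delta$. This constant $C$ does not depend on $\theta$.

**Step 5: conclusion.** We have $U(\mathcal C)\le2^{2R-d}\le2^{-30R}$. There are at most $K\le L$ steps, so (17) gives

$$
\mathbb E\,\hat\nu(\mathcal C)\le C\theta\delta+2L^2e^{-R/3}+2^{1-30R}.
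$$

Recall that $L\le e^{\theta^2R}$, $R\ge\theta^{-2}$ and $\delta\ge1/(5R)$. For a small enough absolute $\theta$, the right side is at most $\delta/4$.

Fix a realization with $\hat\nu(\mathcal C)\le\delta/4$. Then $\mathrm{TV}(\nu,\hat\nu)\ge3\delta/4$, and (F3) gives $\mathrm{KL}(\nu\|\hat\nu)\ge\delta/4$. Finally, the definitions of $n_0$ and $R$ give $\delta\ge c\min\{1,D_0\log(L/K)/K\}$. ∎

### B.5 Proof of Proposition 5

Use the binary coordinates of B.4. Let the tokens be independent signs with mean $\tanh1$. In the shifted coordinate $z=1+y$, the posterior mean is $\tanh z$. Each position of DDPM independently follows

$$
z_0=1,\qquad z_{k+1}=z_k+h_k\tanh z_k+\sqrt{h_k}\,G_k,
$$

and outputs $\mathrm{sign}(z_{N-1})$.

**Step 1: each step favors the likelier token.** Define

$$
\beta_h(z)=\mathbb E\tanh(z+h\tanh z+\sqrt h\,G)-\tanh z .
$$

This function is odd in $z$, and tends to $\beta_\infty(z)=\mathrm{sign}(z)-\tanh z$ as $h\to\infty$. By telescoping, the output mean exceeds $\tanh1$ by $\sum_k\mathbb E\beta_{h_k}(z_k)$.

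Fix $z>0$, and put $m=\tanh z$ and $Z\sim\mathcal N(z+hm,h)$. Let $\mu$ be the law of $Z$ reweighted by $\mathrm{sech}^2$, and let $u=\mathbb E_\mu\tanh x$. Itô's formula and integration by parts give, respectively,

$$
\partial_h\beta_h(z)=(m-u)\,\mathbb E\,\mathrm{sech}^2Z,\qquad\mathbb E_\mu x=z+h(m-2u).
$$

For $x>0$, the density of $\mu$ at $x$ is at least its density at $-x$. So $r=\mathbb E_\mu[\mathrm{sign}(x)\mid|x|]$ lies in $[0,1]$. Concavity of $\tanh$ on $[0,\infty)$ gives

$$
u=\mathbb E_\mu[r\tanh|x|]\le\mathbb E_\mu\tanh(r|x|)\le\tanh\big(z+h(m-2u)\big).
$$

This forces $u<m$, so $\beta_h(z)$ is nonnegative and increasing in $h$.

The same inequality shows that either $u\le3m/4$ or $u\le\tanh(z-hm/2)$. For $z\in[\frac12,\frac32]$ and $h\le1$, both cases give $m-u\ge ch$, while $\mathbb E\,\mathrm{sech}^2Z\ge c$. Hence $\beta_h(z)\ge c\min\{h,1\}^2$ on this interval, for all $h\le\infty$.

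**Step 2: the biases accumulate.** The law of $z_k$ gives each set $A\subset(0,\infty)$ at least as much mass as $-A$. This holds for $k=0$, and it is preserved by odd increasing maps and by Gaussian convolution.

Also $|z_k-1|\le t_k+|B_{t_k}|$, where $B_{t_k}$ is the accumulated noise. So there is an absolute $t_*\in(0,1)$ such that $z_k\in[\frac12,\frac32]$ with probability at least $3/4$ whenever $t_k\le t_*$. Pairing $z$ with $-z$ gives

$$
\sum_k\mathbb E\beta_{h_k}(z_k)\ge c\sum_{t_k\le t_*}\min\{h_k,1\}^2\ge\frac{c\,t_*^2}K,
$$

where the last step is Cauchy–Schwarz.

Let $p=(1+\tanh1)/2$. The output consists of independent signs that equal $+1$ with probability at least $p+c/K$. The function

$$
p'\mapsto\mathbb P\big(\mathrm{Bin}(L,p')\ge\lceil Lp\rceil\big)
$$

is increasing, with derivative $L\,\mathbb P(\mathrm{Bin}(L-1,p')=\lceil Lp\rceil-1)$. By Stirling's formula, this derivative is at least $c\sqrt L$ on $[p,p+c/\sqrt L]$. The total variation bound follows.

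**Step 3: the path KL.** Under the true process, the posterior mean $m_t$ of one token is a martingale with diffusion coefficient $1-m_t^2$. So $\mathbb E(m_t-m_s)^2\ge c(t-s)$ for $0\le s\le t\le1/2$.

The original time interval $[0,1]$ is $[0,1/2]$ in the halved time. Let $h_k'$ be the length of $[t_k,t_{k+1}]\cap[0,1/2]$. By Girsanov's theorem, the path KL on this interval is

$$
\frac L2\sum_k\int_{t_k}^{t_k+h_k'}\mathbb E(m_t-m_{t_k})^2\,dt\ge cL\sum_k(h_k')^2\ge\frac{cL}K .
$$

This completes the proof. ∎
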